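# A Short Proof of the Tractability Characterisation for Conjunctive Queries with Degree 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lanzinger proved that, assuming $\mathsf{FPT}\neq\mathsf{W}[1]$, a recursively enumerable class of conjunctive queries with degree 2 can be answered in polynomial time exactly if it has bounded semantic generalised hypertree width. His lower bound depends on the Excluded Grid Theorem and on Grohe's theorem for bounded arity. We give a short proof that takes only Menger's theorem and the $\mathsf{W}[1]$-hardness of Clique for granted. One reduction serves for classes of hypergraphs, for classes of queries, and for counting. Exchanging a single lemma also gives a short proof of the recent extension to every fixed degree, under the same assumptions.

## 1 Introduction

A central question in database theory is which structural restrictions make conjunctive queries (CQs) easy to answer. The underlying decision problem, BCQ, asks whether a given query has a solution in a given database. For recursively enumerable classes of bounded arity, and assuming $\mathsf{FPT}\neq\mathsf{W}[1]$, Grohe [10] showed that the answer is governed by treewidth. Without a bound on the arity, bounded generalised hypertree width (ghw) is still sufficient for tractability [1, 9], even if the bound holds only up to equivalence of queries [2]. Lanzinger [12] proved the converse for queries of degree 2, in whose hypergraphs no variable lies in more than two edges.

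> *Suppose that $\mathsf{FPT}\neq\mathsf{W}[1]$. For a recursively enumerable class $\mathcal Q$ of degree 2 CQs, $\mathrm{BCQ}(\mathcal Q)$ is solvable in polynomial time exactly if $\mathcal Q$ has bounded semantic generalised hypertree width.*

The difficulty lies in the lower bound. The proof in [12] applies the Excluded Grid Theorem [20] to the dual hypergraph and turns the grid minor into a *jigsaw* by a sequence of *dilutions*. It shows that every dilution step can be reversed by a reduction, and obtains the hardness of jigsaws from Grohe's theorem. A further reduction [3] then leads from hypergraphs to queries.

A grid is much more than a reduction needs. We have to carry the vertices of a potential clique to places where they can be compared, while keeping all relations of polynomial size. Suppose that there are at most $k^2$ connections to make, and that each can be made along $k^2$ disjoint routes. Then we can write each vertex as a word of $k^2$ digits and send one digit along each route. Routes of different connections may intersect arbitrarily. Even so, at most $k^2$ digits travel through any one atom, and together they hold only as much information as one vertex. Hence the routes never have to be untangled.

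**Contributions.** We turn this observation into a complete proof of the theorem above.

1. We describe the required structure, which we call a *weave*, and reduce Clique directly to any core query that contains one (Theorem 3.2).
2. We show that a degree 2 hypergraph with ghw at least $5k^4$ contains a $k$-weave, for every $k\ge2$ (Theorem 4.5). The proof consists of one standard induction, one greedy step and Menger's theorem. No minors, dilutions or earlier classifications are involved.
3. The bound 2 on the degree matters in only one lemma. Replacing it by a fractional version proves the characterisation, under the same assumptions, for every fixed degree (Theorem 5.2). This extension is already known from [14].

**Related Work.** Two later papers by Lanzinger generalise the degree 2 result. The first [13] uses multicommodity flows and assumes the Exponential Time Hypothesis. The second [14] assumes only $\mathsf{FPT}\neq\mathsf{W}[1]$ and covers all recursively enumerable classes of bounded incidence degeneracy, which is more than we do. It bounds fractional hypertree width in terms of adaptive width, using the rounding theorem for balanced separators of Korchemna et al. [11]. It then derives clique embeddings from large submodular width, and reduces from Clique. Stating the outcome in terms of ghw requires [8] in addition. Our argument needs none of these intermediate width measures.

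We do borrow several ideas. Writing the vertices of a Clique instance in digits, in order to keep relations small, is the device used in [14]. Encoding an instance along connected sets that overlap little goes back to Marx [15, 16], and weaves are special clique embeddings in the sense of Fan, Koutris and Zhao [6]. Tagging values by variables to handle cores is as in [10]. Lemma 4.2 is due to Adler, Gottlob and Grohe [1], and we include its proof.

Lemmas 4.3 and 4.4 adapt a lemma of Reed and Wood [19, Lemma 3.2] to hypergraphs, with a greedy choice in place of their path through a bramble. Reed and Wood go on to untangle the routes into a grid-like minor, using the Lovász Local Lemma and the density bound for clique minors. Our contribution is to see that their preliminary lemma, combined with digits, already suffices for hardness.

**Structure.** Section 2 fixes notation. Section 3 defines weaves and gives the reduction. Section 4 constructs weaves and proves the characterisation, and Section 5 treats higher degrees. We conclude in Section 6. The appendix recalls the algorithm for the tractable case.

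## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. *Tractable* means solvable in polynomial time.

**Graphs & Hypergraphs.** Hypergraphs are finite and, like all hypergraphs of queries, have no isolated vertices. A hypergraph $H$ has *degree $d$* if every vertex lies in at most $d$ edges. Two vertices are *adjacent* if they lie in a common edge. Paths, components and connected sets of vertices refer to this adjacency, and connected sets are non-empty. For $X\subseteq V(H)$, let $N(X)$ be the set of vertices outside $X$ that are adjacent to a vertex of $X$.

Two sets *meet* if they intersect. Two vertex sets *touch* if some edge meets both. Thus the union of two touching connected sets is connected. A set $S$ of edges *covers* $X$ if $X\subseteq\bigcup S$, and *hits* $X$ if $X$ meets $\bigcup S$.

**Proposition 2.1 (Menger [17]).** *Let $A,A'$ be sets of vertices in a graph. If no set of fewer than $s$ vertices meets all paths from $A$ to $A'$, then there are $s$ pairwise disjoint paths from $A$ to $A'$.*

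**Width Parameters.** A *tree decomposition* of $H$ is a tree whose nodes carry subsets of $V(H)$, called *bags*. Every edge must be contained in a bag, and the bags containing any given vertex must form a subtree. The width $\mathrm{ghw}(H)$ is the least $w$ such that $H$ has a tree decomposition in which each bag is covered by at most $w$ edges.

**Conjunctive Queries.** A CQ $q$ is a finite set of atoms $R(x_1,\dots,x_r)$ over variables. Relation symbols and variables may repeat. A database $D$ is a finite set of facts, listed explicitly. A *solution* is a homomorphism from $q$ to $D$, that is, a map on the variables that sends every atom to a fact. The set of solutions is $q(D)$. The hypergraph of $q$ has the variable sets of the atoms as its edges, and $q$ inherits its degree and ghw.

The problem $\mathrm{BCQ}(\mathcal Q)$ asks whether $q(D)\neq\emptyset$, given $D$ and a query $q$ promised to be in $\mathcal Q$. Its parameterisation by the hypergraph of $q$ is $p\text{-}\mathrm{BCQ}(\mathcal Q)$. A class of hypergraphs stands for the class of all queries with these hypergraphs.

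Two queries are *equivalent* if each has a homomorphism to the other. They then have solutions in the same databases. The *semantic* ghw of $q$ is the least ghw of an equivalent query. A query is a *core* if all its endomorphisms are automorphisms. A smallest equivalent subset of $q$ is a core, since any endomorphism must map it onto itself. We fix such a subset and call it $\mathrm{core}(q)$. A query without repeated relation symbols is its own core.

**Proposition 2.2 (Downey and Fellows [5]).** *Deciding whether a graph has a clique of size $k$ is $\mathsf W[1]$-hard with parameter $k$.*

**Proposition 2.3 (Chen and Dalmau [2]).** *$\mathrm{BCQ}(\mathcal Q)$ is tractable whenever $\mathcal Q$ has bounded semantic ghw.*

Proposition 2.3 is the easy direction of the characterisation. A proof is given in Appendix A.

## 3 Weaves

Think of the $i$-th vertex of a clique as a word with $M$ digits. Its $t$-th digit will be stored in all variables of a connected set $X_{i,t}$. No atom should see many digits, but any two words should be seen in full by some atom.

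**Definition 3.1.** Let $k\ge2$. Consider an integer $M\geq1$ and connected sets $X_{i,t}\subseteq V(H)$, not necessarily distinct, for $(i,t)\in[k]\times[M]$. For a vertex $x$ and an edge $e$, put
$$I(x)=\{(i,t)\mid x\in X_{i,t}\},\qquad I(e)=\bigcup_{x\in e}I(x).$$
The sets form a *$k$-weave* in $H$ if

- **(W1)** $|I(e)|\le 3M$ for every edge $e$, and
- **(W2)** for all distinct $i,j\in[k]$, some edge $e$ satisfies $\{i,j\}\times[M]\subseteq I(e)$.

For example, the singletons of the complete graph $K_k$ form a $k$-weave with $M=1$.

**Theorem 3.2.** *Given a core $q$, a $k$-weave in its hypergraph, and a graph $G$ with $n\geq1$ vertices, one can compute a database $D$ such that $q(D)\neq\emptyset$ if and only if $G$ has a $k$-clique. The running time is $f\cdot n^{O(1)}$, where $f$ is computable from $q$ and the weave, and the exponent is an absolute constant.*

*Proof.* Let $b=\lceil n^{1/M}\rceil$ and identify $V(G)$ with a set of words in $[b]^M$. A *labelling* of $J\subseteq[k]\times[M]$ is a map $a\colon J\to[b]$. Whenever $\{i\}\times[M]\subseteq J$, it defines the word $a_i=(a(i,1),\dots,a(i,M))$. Call $a$ *valid* if $a_i$ and $a_j$ are adjacent vertices of $G$ whenever $i\neq j$ and both words are defined. Restrictions of valid labellings are valid. The valid labellings of all of $[k]\times[M]$ are the ordered $k$-cliques of $G$.

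For every atom $R(x_1,\dots,x_r)$ of $q$, with edge $e=\{x_1,\dots,x_r\}$, and every valid labelling $a$ of $I(e)$, put into $D$ the fact
$$R\big((x_1,a|_{I(x_1)}),\dots,(x_r,a|_{I(x_r)})\big).$$
By (W1), there are at most $b^{3M}\le 8^Mn^3$ labellings to examine per atom. This gives the running time. The projection $\pi(x,c)=x$ is a homomorphism from $D$ to $q$. Call a solution $h$ *plain* if $\pi\circ h$ is the identity.

**Claim.** *Whether or not $q$ is a core, the plain solutions are in bijection with the ordered $k$-cliques of $G$.*

A valid labelling $a$ of $[k]\times[M]$ gives the plain solution $h_a(x)=(x,a|_{I(x)})$. This solution determines $a$, because no $X_{i,t}$ is empty.

Conversely, let $h(x)=(x,c_x)$ be a plain solution. It sends each atom to a fact created for that very atom. So for every edge $e$, the labellings $c_x$ with $x\in e$ are restrictions of one valid labelling of $I(e)$. In particular, adjacent vertices $x,y\in X_{i,t}$ satisfy $c_x(i,t)=c_y(i,t)$. As $X_{i,t}$ is connected, $c_x(i,t)$ has the same value $a(i,t)$ for all $x\in X_{i,t}$. The resulting labelling $a$ is valid on every $I(e)$, and hence valid by (W2). Since $h=h_a$, the claim follows.

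Finally, let $h$ be any solution. Since $q$ is a core, $\sigma=\pi\circ h$ is an automorphism of $q$, and $h\circ\sigma^{-1}$ is a plain solution. Thus a solution exists exactly if a plain one does. ∎

## 4 Weaves in Degree 2 CQs

We first prove the characterisation for classes of hypergraphs [12, Theorem 4.1]. The version for classes of queries follows in Section 4.3.

**Theorem 4.1.** *Suppose that $\mathsf{FPT}\neq\mathsf W[1]$. For a recursively enumerable class $\mathcal H$ of degree 2 hypergraphs, the following are equivalent:*

1. *$\mathrm{BCQ}(\mathcal H)$ is tractable;*
2. *$p\text{-}\mathrm{BCQ}(\mathcal H)$ is fixed-parameter tractable;*
3. *$\mathcal H$ has bounded ghw.*

*When they fail, $p\text{-}\mathrm{BCQ}(\mathcal H)$ is $\mathsf W[1]$-hard.*

### 4.1 The Structure Forced by Large Generalised Hypertree Width

A *bramble* is a family of connected sets, any two of which touch. Its *order* is the least size of a set of edges that hits every member.

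**Lemma 4.2 ([1]).** *If every bramble in $H$ has order at most $s$, then $\mathrm{ghw}(H)\le3s+1$.*

*Proof.* Let $C$ be a non-empty vertex set such that $N(C)$ is covered by at most $2s$ edges. The edges that meet $C$ form a hypergraph on $C\cup N(C)$. We show by induction on $|C|$ that it has a rooted tree decomposition whose root bag contains $N(C)$, and whose bags are each covered by at most $3s+1$ edges of $H$. The case $C=V(H)$ is the lemma.

Let $W$ consist of at most $2s$ edges covering $N(C)$ and one edge meeting $C$. The connected sets that meet more than half of the edges in $W$ form a bramble. Let $S$ be a set of at most $s$ edges that hits them all. As root bag take
$$B=(C\cup N(C))\cap\bigcup(W\cup S).$$
It contains $N(C)$ and a vertex of $C$.

Let $C'$ be a component of $C\setminus B$. Then $|C'|<|C|$ and $N(C')\subseteq B$. The set $C'\cup(N(C')\setminus\bigcup S)$ is connected and not hit by $S$, so it meets at most $s$ edges of $W$. These edges, together with $S$, cover $N(C')$. Induction therefore gives a decomposition for $C'$, and we attach its root to $B$. We do this for every component $C'$, if there are any.

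An edge that meets $C$ either meets some $C'$ or is contained in $B$, so it lies in a bag. A vertex of $C'$ occurs only in the decomposition for $C'$. A vertex of $B$ that occurs in the decomposition for $C'$ belongs to $N(C')$, and hence to the root bag of that decomposition. So the result is a tree decomposition. ∎

A *link* between vertex sets $T$ and $T'$ is a connected set that touches both. We call $T$ and $T'$ *$s$-inseparable* if no set of at most $s$ edges hits all links between them.

**Lemma 4.3.** *Let $m,s,d\geq1$, and let $H$ have degree $d$ and $\mathrm{ghw}(H)\ge3m(s+d)$. Then $H$ has $m$ connected sets that are pairwise non-touching and pairwise $s$-inseparable.*

*Proof.* By Lemma 4.2 there is a bramble $\mathcal B$ of order at least $m(s+d)$. Write $\mathcal B[T]$ for the family of members that touch $T$. Adding a vertex $x$ to $T$ raises the order of $\mathcal B[T]$ by at most $d$, since the edges containing $x$ hit every new member.

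Pick $B\in\mathcal B$, and grow a set $T$ from $\emptyset$ to $B$, one vertex at a time, keeping it connected. Initially $\mathcal B[T]$ is empty, and finally it is all of $\mathcal B$. Let $T_1$ be the first stage at which its order exceeds $s$. This order is at most $s+d$, so $\mathcal B\setminus\mathcal B[T_1]$ has order at least $(m-1)(s+d)$. Repeat with this smaller bramble to obtain $T_2,\dots,T_m$. Each of these sets lies inside a member that touches none of the earlier sets. Hence no two of them touch.

Let $i\neq j$, and let $S$ be a set of at most $s$ edges. By construction, $S$ fails to hit some $B_i\in\mathcal B$ touching $T_i$ and some $B_j\in\mathcal B$ touching $T_j$. As $B_i$ and $B_j$ touch, their union is a link between $T_i$ and $T_j$ that $S$ does not hit. ∎

**Lemma 4.4.** *Let $H$ have degree 2, and let $T,T'$ be non-touching and $s$-inseparable. Then there are $s$ links between $T$ and $T'$ such that no edge meets two of them.*

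*Proof.* Let $L$ be the graph on $E(H)$ in which two edges are adjacent if they intersect. Let $A$ and $A'$ be the sets of edges that meet $T$ and $T'$, respectively. These two sets are disjoint.

For any set $S$ of at most $s$ edges, take a link that $S$ does not hit. The edges meeting this link induce a connected subgraph of $L$ that avoids $S$ and meets both $A$ and $A'$. By Menger's theorem, $L$ therefore has $s$ disjoint paths from $A$ to $A'$.

For each such path $e_0,\dots,e_r$ choose vertices $x_\ell\in e_{\ell-1}\cap e_\ell$. Then $\{x_1,\dots,x_r\}$ is a link. Since $H$ has degree 2, the only edges that meet it are $e_0,\dots,e_r$. ∎

**Theorem 4.5.** *For $k\ge2$, every degree 2 hypergraph with ghw at least $5k^4$ has a $k$-weave.*

*Proof.* Put $M=k^2$. As $5k^4\ge3k^2(k^2+2)$, we can apply Lemma 4.3 with $m=s=k^2$. Call the resulting sets *blocks*. Choose distinct blocks $T_{ij}$ for $1\le i\le j\le k$, and put $T_{ji}=T_{ij}$. For each ordered pair $(i,j)$ with $i\neq j$, Lemma 4.4 gives links $P_{ij}^1,\dots,P_{ij}^M$ between $T_{ii}$ and $T_{ij}$. The sets
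$$X_{i,t}=\bigcup_{j\neq i}\big(T_{ii}\cup P_{ij}^t\cup T_{ij}\big)\tag{$*$}$$
are connected, and any edge that meets $T_{ij}$ witnesses (W2) for $i$ and $j$.

For (W1), fix an edge $e$. It meets at most one block, and each block is a term in at most $2M$ of the unions $(*)$. For each ordered pair $(i,j)$ it meets at most one link $P_{ij}^t$, which is a term only in the union for $(i,t)$. Hence $|I(e)|\le2M+k^2=3M$. ∎

### 4.2 From Weaves to Lower Bounds

**Theorem 4.6.** *Let $\mathcal Q$ be a recursively enumerable class of degree 2 CQs whose cores have unbounded ghw. Then $p\text{-}\mathrm{BCQ}(\mathcal Q)$ is $\mathsf W[1]$-hard under fpt-reductions.*

*Proof.* Let $(G,k)$ be an instance of Clique with $k\ge2$. Enumerate $\mathcal Q$ until a query $q$ with $\mathrm{ghw}(\mathrm{core}(q))\ge5k^4$ appears. The core is a subset of $q$, so it has degree 2. By Theorem 4.5 its hypergraph has a $k$-weave, which we find by exhaustive search. All of this is a terminating computation that depends only on $k$.

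Apply Theorem 3.2 to $\mathrm{core}(q)$, the weave and $G$, and output $(q,D)$. Since $q$ is equivalent to its core, $q(D)\neq\emptyset$ exactly if $G$ has a $k$-clique. ∎

*Proof of Theorem 4.1.* Proposition 2.3 gives (3)⇒(1), and (1)⇒(2) is trivial. Suppose that (3) fails. For $H\in\mathcal H$, let $q_H$ have one atom for each edge of $H$, all with different relation symbols. This query is a core with hypergraph $H$. Theorem 4.6, applied to $\{q_H\mid H\in\mathcal H\}$, shows that $p\text{-}\mathrm{BCQ}(\mathcal H)$ is $\mathsf W[1]$-hard. So (2) fails. ∎

### 4.3 Classes of Queries

No further reduction is needed for the theorem stated in the introduction.

**Theorem 4.7.** *Suppose that $\mathsf{FPT}\neq\mathsf W[1]$. For a recursively enumerable class $\mathcal Q$ of degree 2 CQs, the following are equivalent:*

1. *$\mathrm{BCQ}(\mathcal Q)$ is tractable;*
2. *$p\text{-}\mathrm{BCQ}(\mathcal Q)$ is fixed-parameter tractable;*
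3. *$\mathcal Q$ has bounded semantic ghw.*

*When they fail, $p\text{-}\mathrm{BCQ}(\mathcal Q)$ is $\mathsf W[1]$-hard.*

*Proof.* As before, (3)⇒(1)⇒(2). The semantic ghw of $q$ is at most $\mathrm{ghw}(\mathrm{core}(q))$ by definition. So if (3) fails, Theorem 4.6 applies. ∎

**Remark 4.8.** In [12], recursive enumerability is left implicit in the characterisation for query classes, but it is a hypothesis of the lower bound from which that characterisation is derived. We use it only to find $q$ from $k$. For an arbitrary class, the same reduction works non-uniformly. If algorithms are also required to reject queries outside $\mathcal Q$, then (2)⇒(3) needs no such hypothesis. Indeed, evaluating $q$ on its own atoms, read as facts, then decides membership in $\mathcal Q$.

### 4.4 Counting

Let $\#\mathrm{CQ}(\mathcal Q)$ be the problem of computing $|q(D)|$ for $q\in\mathcal Q$. Here no variable is projected away. We use two known facts. This problem is tractable for classes of bounded ghw [18], and counting $k$-cliques is $\#\mathsf W[1]$-hard with parameter $k$ [7].

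**Theorem 4.9.** *Suppose that $\mathsf{FPT}\neq\#\mathsf W[1]$. For a recursively enumerable class $\mathcal Q$ of degree 2 CQs, or of degree 2 hypergraphs, the following are equivalent:*

1. *$\#\mathrm{CQ}(\mathcal Q)$ is tractable;*
2. *$\#\mathrm{CQ}(\mathcal Q)$ is fixed-parameter tractable when parameterised by the hypergraph;*
3. *$\mathcal Q$ has bounded ghw.*

*Proof.* Only (2)⇒(3) remains. By passing to the queries $q_H$, we may assume that $\mathcal Q$ is a class of queries. Suppose that its ghw is unbounded. Given $(G,k)$ with $k\geq2$, find $q\in\mathcal Q$ with $\mathrm{ghw}(q)\geq5k^4$ and a $k$-weave in its hypergraph. Build $D$ for $q$ itself, as in the proof of Theorem 3.2.

We isolate the plain solutions in a standard way (cf. [4]). Let $V$ be the set of variables of $q$. For $U\subseteq V$, let $D_U$ consist of the facts whose entries are all mapped into $U$ by $\pi$. By inclusion and exclusion,
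$$\sum_{U\subseteq V}(-1)^{|V\setminus U|}\,|q(D_U)|$$
counts the solutions $h$ for which $\pi\circ h$ is surjective, that is, an automorphism. Each such $h$ is uniquely a plain solution composed with an automorphism. By the claim in the proof of Theorem 3.2, the sum equals $|\mathrm{Aut}(q)|\cdot k!$ times the number of $k$-cliques of $G$. Thus (2) would make counting cliques fixed-parameter tractable. ∎

## 5 On Higher Degrees

For degree above 2, a vertex $x_\ell$ in the proof of Lemma 4.4 may lie in edges outside its path. However, we do not need links that are entirely separate. It is enough that each edge meets a small fraction of them. The next lemma is a variant of the fractional Menger theorem of Korchemna et al. [11], and its proof uses their method of cutting at a random distance.

**Lemma 5.1.** *Let $d,s\geq1$, let $H$ have degree $d$, and let $T,T'$ be $2ds$-inseparable. Then there is a rational probability distribution on the links between $T$ and $T'$ under which each edge is met with probability at most $1/s$.*

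*Proof.* Suppose not. A feasible rational linear program has a rational solution, so there is no real distribution of this kind either. By linear programming duality there are weights $y_e\ge0$ on the edges, with sum 1, such that the edges meeting any one link have total weight greater than $1/s$.

Give each vertex the weight $w(x)=\sum_{e\ni x}y_e$. Let $\delta(x)$ be the least total weight of a connected set that contains $x$ and touches $T$. Let $\delta(e)=\min_{x\in e}\delta(x)$, with $\min\emptyset=\infty$ in both definitions. Then
$$\delta(e)\le\delta(x)\le\delta(e)+w(x)\qquad\text{for all }x\in e.$$

We claim that for every $r\in(0,1/s]$, the set $S_r=\{e : |\delta(e)-r|\le d\,y_e\}$ hits all links. Any link contains a path $x_1,\dots,x_\ell$ such that $\{x_1\}$ touches $T$ and $\{x_\ell\}$ touches $T'$. We have $\delta(x_1)=w(x_1)$. We also have $\delta(x_\ell)>1/s$, because the set attaining $\delta(x_\ell)$ is a link. Hence there is a first vertex $x$ on the path with $\delta(x)\ge r$, and it satisfies $\delta(x)\le r+w(x)$. Let $e$ be a heaviest edge containing $x$. The displayed inequalities give $|\delta(e)-r|\le w(x)\le d\,y_e$. So $e\in S_r$, which proves the claim.

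Now choose $r$ uniformly from $(0,1/s]$. An edge $e$ lies in $S_r$ with probability at most $2ds\,y_e$. Hence some $S_r$ has at most $2ds$ edges, contradicting inseparability. ∎

**Theorem 5.2.** *For $d\geq1$ and $k\ge2$, every degree $d$ hypergraph with ghw at least $7dk^4$ has a $k$-weave. Consequently, Theorems 4.1, 4.6, 4.7 and 4.9 hold for any fixed degree $d$, with their other hypotheses unchanged.*

*Proof.* As $7dk^4\ge3k^2(2dk^2+d)$, Lemma 4.3 gives $k^2$ pairwise non-touching, $2dk^2$-inseparable blocks. Choose the blocks $T_{ij}$ as before. For each ordered pair $i\neq j$, apply Lemma 5.1 with $s=k^2$ to $T_{ii}$ and $T_{ij}$.

Let $M$ be a common denominator of all the resulting probabilities. Each distribution becomes a list $P_{ij}^1,\dots,P_{ij}^M$ of links, and every edge meets at most $M/k^2$ entries of each list. Define $X_{i,t}$ by $(*)$. Connectedness and (W2) hold as before, and the same count gives $|I(e)|\le2M+k^2\cdot M/k^2=3M$.

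The arguments of Sections 4.2 to 4.4 now apply with $7dk^4$ in place of $5k^4$. The search for a weave tries $M=1,2,\dots$ in turn, and terminates because a weave exists. ∎

## 6 Conclusion & Outlook

The lower bound for degree 2 queries needs only many connected sets that lie apart and are hard to separate. A bramble supplies these sets greedily, Menger's theorem connects them, and splitting values into digits makes overlaps between the connections harmless.

We bypass the theorem of [12] that large ghw forces a jigsaw dilution in degree 2, and we do not reprove it. For unbounded degree, both the greedy step in Lemma 4.3 and the estimate in Lemma 5.1 break down. It would be interesting to find an equally direct proof for the classes of bounded incidence degeneracy treated in [14].

## A Details for Section 2

*Proof of Proposition 2.3.* This is the usual consistency algorithm (cf. [2]). Let $w\geq1$ bound the semantic ghw. For every set $A$ of at most $w$ atoms of $q$, compute the set $F_A=A(D)$ of its solutions. As long as possible, delete from some $F_A$ an assignment that agrees, on the shared variables, with no member of some $F_{A'}$. Accept if all sets remain non-empty. For fixed $w$ this takes polynomial time. Restrictions of a solution of $q$ are never deleted, so positive instances are accepted.

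Suppose that the algorithm accepts. Take an equivalent query $q'$, a homomorphism $g\colon q'\to q$, and a rooted tree decomposition of $q'$ whose bags $B_u$ are each covered by at most $w$ atoms. Let $A_u$ be the image under $g$ of the atoms covering $B_u$. Working down from the root, choose $a_u\in F_{A_u}$ to agree with the choice at the parent.

For $x\in B_u$, put $h(x)=a_u(g(x))$. This does not depend on $u$, since the bags containing $x$ form a subtree. Every atom $\alpha$ of $q'$ has its variables in some $B_u$, and $a_u$ agrees with a member of $F_{\{g(\alpha)\}}$. Hence $h(\alpha)\in D$. So $q'$ has a solution in $D$, and therefore so does $q$. ∎
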